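# A Complex-Shifted Approximation of the Schur Complement for Sectorial Control Problems, and Its Black-Box Optimality

Claude

*Autonomous unpublished manuscript*

The Schur complement approximation of Pearson and Wathen for distributed control gives a condition number of at most 2 whenever the discrete state operator has positive semidefinite symmetric part. We ask whether this number is an artefact of the construction or a barrier. For operators whose field of values lies in a sector with vertex 0 and half-angle θ ≤ π/2, we show that rotating the shift into the complex plane lowers the bound to 1 + sin²θ, for every mesh size and regularization parameter β. The new approximation needs one shifted state solve and one shifted adjoint solve, both assumed exact. We also determine exactly how close to the optimal cost a black-box algorithm can come, in the worst case over this class, using k adjoint solves. An iteration based on the new approximation attains this value. Neither randomization nor o(n) extra state solves in dimension n improves it, and for θ = π/2 the original approximation is optimal. For Galerkin discretizations of convection-diffusion control with a fixed divergence-free wind and fixed viscosity, the construction gives condition number 1 + O(√β).

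Key words and phrases: PDE constrained optimization; preconditioning; Schur complement; sectorial operator; query complexity.

## 1 Introduction

Preconditioners for the saddle point systems of PDE constrained optimization depend on a good approximation of the Schur complement [9, 15]. We consider the distributed control problem

$$\min_{y,u}\ \frac12\|y-\hat y\|_{L_2(\Omega)}^2+\frac\beta2\|u\|_{L_2(\Omega)}^2\quad\text{s.t.}\quad \mathcal Ly=u\ \text{ in }\Omega,\quad y=g\ \text{ on }\partial\Omega,$$

where β > 0 and $\mathcal L$ is a real elliptic operator, not necessarily self-adjoint. With one finite element space for the state, control and adjoint, the optimality conditions are

$$\begin{bmatrix}M&0&K^T\\0&\beta M&-M\\K&-M&0\end{bmatrix}\begin{bmatrix}\mathbf y\\ \mathbf u\\ \mathbf p\end{bmatrix}=\begin{bmatrix}M\hat{\mathbf y}\\ \mathbf 0\\ \mathbf d\end{bmatrix}.\tag{1.1}$$

Here $K\in\mathbb R^{n\times n}$ represents $\mathcal L$, and the mass matrix $M$ is symmetric positive definite. The Schur complement is

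$$S=KM^{-1}K^T+\frac1\beta M.$$

Pearson and Wathen [12] introduced the approximation

$$\hat S_{\rm PW}=\Big(K+\frac1{\sqrt\beta}M\Big)M^{-1}\Big(K+\frac1{\sqrt\beta}M\Big)^T,$$

and proved that $\lambda(\hat S_{\rm PW}^{-1}S)\subset[\frac12,1]$. They pointed out how little the proof uses about the operator, and later showed that $K+K^T\succeq0$ suffices [13]. So the same condition number bound, 2, holds for the Laplacian and for a skew-symmetric operator. What does this number measure, and can one state solve and one adjoint solve be put to better use?

We answer both questions for matrices whose field of values lies in a sector, assuming that shifted systems are solved exactly. For a sector with vertex 0 and half-angle $0<\theta\le\pi/2$, the results are as follows.

- Replacing the shift $\beta^{-1/2}$ by $\omega\beta^{-1/2}$, with $|\omega|=1$ and $\operatorname{Re}\omega=\sin^2\theta$, leads to a real symmetric approximation $\hat S_\omega$ with $\lambda(\hat S_\omega^{-1}S)\subset[1,1+\sin^2\theta]$.
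- With $k$ adjoint solves and $k+1$ state solves, it yields a feasible state and control whose cost is at most
$$\coth^2\big((2k+1)\operatorname{arsinh}(1/\sin\theta)\big)$$
times the minimum. For $k=0$ this factor equals $1+\sin^2\theta$.
- No algorithm that accesses $K$ only through products and shifted solves has a smaller worst-case factor over the class with $k$ adjoint solves. This remains true for randomized algorithms with $o(n)$ state solves.

The constant 2 is therefore the exact worst-case price of working without the adjoint when only $K+K^T\succeq0$ is known. For any bounded coercive bilinear form one may take $\theta<\pi/2$ independently of the mesh, and the constant improves. Our theorems allow the vertex to be any real number, so they also apply to operators that satisfy only a Gårding inequality.

The paper is organized as follows. Section 2 reviews existing approximations and lower bounds. Section 3 defines the new approximation and proves the eigenvalue and convergence bounds. Section 4 proves optimality. Section 5 applies the results to convection-diffusion control, and Section 6 concludes.

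## 2 Schur Complement Approximations for Distributed Control

In this Section we put (1.1) into a convenient form, and then describe the closest earlier work.

### 2.1 Background

System (1.1) characterizes the minimizer of

$$J=\frac12\|\mathbf y-\hat{\mathbf y}\|_M^2+\frac\beta2\|\mathbf u\|_M^2\quad\text{subject to}\quad K\mathbf y-M\mathbf u=\mathbf d.$$

We write $J_*$ for the minimum. For the analysis, set

$$L=\sqrt\beta\,M^{-1/2}KM^{-1/2},\qquad B=[\,L\ \ -I\,],\qquad \Sigma=BB^T=LL^T+I,$$

$$\xi=\big(M^{1/2}(\mathbf y-\hat{\mathbf y}),\ \sqrt\beta M^{1/2}\mathbf u\big),\qquad f=\sqrt\beta\,M^{-1/2}(\mathbf d-K\hat{\mathbf y}).$$

Then $\Sigma=\beta M^{-1/2}SM^{-1/2}$, and the problem is to minimize $J=\frac12\|\xi\|^2$ subject to $B\xi=f$, in the Euclidean norm. The solution satisfies

$$\xi_*=B^T\Sigma^{-1}f,\qquad \|\xi_*\|^2=f^T\Sigma^{-1}f.\tag{2.1}$$

It is the component of any feasible $\xi$ orthogonal to $\ker B=\{(w,Lw):w\in\mathbb R^n\}$.

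Our hypotheses concern the field of values

$$W(L)=\Big\{\sqrt\beta\,\frac{z^*Kz}{z^*Mz}:\ 0\ne z\in\mathbb C^n\Big\}.$$

For a conforming Galerkin method, any inclusion for the continuous form passes to $W(L)$ on every mesh.

### 2.2 Real shifts

The approximation $\hat S_{\rm PW}$ corresponds to $(L+I)(L+I)^T$. The interval $[\frac12,1]$ also arises for the two-by-two block preconditioner studied by Axelsson, Farouq and Neytcheva [1], and the construction of [12] is extended to active sets in [14].

Changing the real shift does not improve the bound, even for symmetric positive definite $L$. With shift $\sigma>0$, an eigenvalue $\lambda$ of $L$ produces the preconditioned eigenvalue $(1+\lambda^2)/(\lambda+\sigma)^2$. Over $\lambda>0$ this has supremum $\max(1,\sigma^{-2})$ and minimum $1/(1+\sigma^2)$, and their ratio is at least 2.

### 2.3 Imaginary shifts

For symmetric $K$, Choi, Farhat, Murray and Saunders [4] use the exact factorization $\Sigma=(L+iI)(L-iI)$. Without symmetry,

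$$(L+iI)(L+iI)^*=\Sigma+i(L^T-L),$$

which can be singular even when $L+L^T\succeq0$. The approximation of Section 3 connects the constructions of [4] and [12].

### 2.4 Limits of black-box methods

The optimality of Chebyshev-type methods among deterministic matrix-vector algorithms is classical; see Nemirovsky [10]. Algorithms without access to the transpose are studied in [2, 3, 5, 7]. Dereziński, Epperly and Meyer [5] show that such algorithms need order $n$ products to solve an orthogonal linear system. For randomized algorithms that may use the transpose, they give a lower bound within a factor of about four of the upper bound. Halikias, Hochstenbach and Townsend [7] ask for impossibility results for regularized least squares.

Section 4 gives such a result with an exact constant. It permits shifted solves as well as products, and any prescribed number of rounds of access to the transpose.

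## 3 A Complex-Shifted Approximation of the Schur Complement

Fix $0<\theta\le\pi/2$ and $\nu\in\mathbb R$. Throughout this Section we assume that $L$ is sectorial in the sense of [8]:

$$W(L)\subset\mathcal V:=\{-\nu+re^{i\varphi}:\ r\ge0,\ |\varphi|\le\theta\}.\tag{3.1}$$

Define

$$\rho=\nu+\sqrt{1+\nu^2},\qquad s=\rho\sin\theta,\qquad \omega=s\sin\theta+i\sqrt{1+s^2}\,\cos\theta.\tag{3.2}$$

Thus $a:=\operatorname{Re}\omega=\rho\sin^2\theta$ and $|\omega|^2=s^2+\cos^2\theta$. When $\nu=0$, we have $s=\sin\theta$ and $|\omega|=1$.

The new approximation is defined through its inverse:

$$\hat S_\omega^{-1}=(\operatorname{Re}Z)^TM(\operatorname{Re}Z)+(\operatorname{Re}\omega Z)^TM(\operatorname{Re}\omega Z),\qquad Z=\Big(K+\frac{\omega}{\sqrt\beta}M\Big)^{-1}.\tag{3.3}$$

Real parts are taken entrywise. To apply $\hat S_\omega^{-1}$ to a real vector $\mathbf r$:

1. Solve $(K+\omega\beta^{-1/2}M)\mathbf z=\mathbf r$.
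2. Solve $(K^T+\omega\beta^{-1/2}M)\mathbf z'=M\big(\operatorname{Re}\mathbf z+\omega\operatorname{Re}(\omega\mathbf z)\big)$.
3. Return $\operatorname{Re}\mathbf z'$.

For $\theta=\pi/2$ and $\nu=0$, we obtain $\omega=1$ and $\hat S_\omega=\frac12\hat S_{\rm PW}$.

The motivation for (3.3) is that one shifted solve always produces a feasible point. Indeed, the real matrix

$$G=\begin{bmatrix}\operatorname{Re}\,(L+\omega I)^{-1}\\-\operatorname{Re}\,\omega(L+\omega I)^{-1}\end{bmatrix}$$

satisfies $BG=I$. By (2.1), the quadratic form of $\Sigma^{-1}$ is twice the optimal cost. We approximate it by twice the cost of the feasible point $Gf$, which is the quadratic form of $P:=G^TG$. Substituting the definitions gives

$$P\Sigma=M^{1/2}\hat S_\omega^{-1}SM^{-1/2}.\tag{3.4}$$

The quality of the approximation is thus governed by the angle between the range of $G$ and $\ker B$. Angles between such subspaces also describe stability margins in feedback theory [6]. The following lemma is the estimate that dictates the choice (3.2).

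**Lemma 1** *Assume (3.1). For $q,w\in\mathbb R^n$, let*

$$\xi=\big((L+aI)q,\ -(|\omega|^2I+aL)q\big),\qquad \zeta=(w,Lw).$$

*Then $\xi=0$ only if $q=0$, and*

$$|\xi^T\zeta|\le\frac{s}{\sqrt{1+s^2}}\,\|\xi\|\,\|\zeta\|.$$

**Proof.** Put $h(q)=q^TLq+\nu\|q\|^2$, which is nonnegative by (3.1). For $\lambda>0$ and $z=\lambda q+i\lambda^{-1}w$,

$$z^*(L+\nu I)z=\lambda^2h(q)+\lambda^{-2}h(w)+i(q^TLw-w^TLq).$$

Applying (3.1) and taking the infimum over $\lambda$ gives

$$\cos\theta\,|q^TLw-w^TLq|\le2\sin\theta\sqrt{h(q)h(w)}.\tag{3.5}$$

The map $U(x,x')=(\rho x+x',\,x-\rho x')$ is a multiple of an orthogonal map, so it preserves angles. Write $(q_1,q_2)=U(q,Lq)$ and $(w_1,w_2)=U\zeta$. Expanding, and using $\rho^2-1=2\nu\rho$, we find

$$H(q):=\rho^2\|q_1\|^2-\|q_2\|^2=2\rho(1+\rho^2)h(q)\ge0,$$

$$D:=q_1^Tw_2-q_2^Tw_1=(1+\rho^2)(w^TLq-q^TLw).$$

Hence (3.5) implies

$$\cos\theta\,|D|\le\frac{\sin\theta}{\rho}\sqrt{H(q)H(w)}\le\sin\theta\,\|q_1\|\sqrt{H(w)}.\tag{3.6}$$

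The values $a=\rho\sin^2\theta$ and $|\omega|^2=\cos^2\theta+\rho a$ give

$$U\xi=\big(-\cos^2\theta\;q_2,\ (1+s^2)q_1\big).\tag{3.7}$$

If $\xi=0$, then $q_1=0$. Since $H(q)\ge0$, also $q_2=0$, and so $q=0$.

By (3.7),

$$(U\xi)^T(U\zeta)=\cos^2\theta\,D+(1+\rho^2)\sin^2\theta\;q_1^Tw_2.$$

Using (3.6) and then the Cauchy–Schwarz inequality,

$$\begin{aligned}|(U\xi)^T(U\zeta)|&\le\sin\theta\,\|q_1\|\Big(\cos\theta\sqrt{H(w)}+(1+\rho^2)\sin\theta\,\|w_2\|\Big)\\&\le\sin\theta\,\|q_1\|\sqrt{\cos^2\theta+(1+\rho^2)\sin^2\theta}\ \sqrt{H(w)+(1+\rho^2)\|w_2\|^2}\\&=s\sqrt{1+s^2}\,\|q_1\|\,\|U\zeta\|.\end{aligned}$$

Finally, $(1+s^2)\|q_1\|\le\|U\xi\|$ by (3.7). $\square$

**Theorem 2** *Under (3.1), the matrix $K+\omega\beta^{-1/2}M$ is nonsingular, $\hat S_\omega$ is symmetric positive definite, and*

$$\lambda(\hat S_\omega^{-1}S)\subset[1,\,1+s^2].$$

**Proof.** The vector $\xi$ of Lemma 1 satisfies

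$$B\xi=(L^2+2aL+|\omega|^2I)q=(L+\omega I)(L+\bar\omega I)q.$$

If this vanishes, then $\xi\in\ker B$ and we may take $\zeta=\xi$ in the lemma. This forces $\xi=0$, and hence $q=0$. The real matrix $(L+\omega I)(L+\bar\omega I)$ is therefore nonsingular, and so is $L+\omega I$.

Given $f\in\mathbb R^n$, choose $q$ with $B\xi=f$. Then $(L+\omega I)^{-1}f=(L+\bar\omega I)q$, so $Gf=\xi$. By Lemma 1, the orthogonal projection of $\xi$ onto $\ker B$ has squared norm at most $s^2\|\xi\|^2/(1+s^2)$. The remaining component is $\xi_*$, so (2.1) yields

$$f^T\Sigma^{-1}f\le f^TPf\le(1+s^2)\,f^T\Sigma^{-1}f.$$

The result follows from (3.4). $\square$

The proof also covers $\theta=0$, where $\omega=i$ and $\hat S_\omega=S$. Since $\hat S_\omega$ is real, symmetric and positive definite, it can replace $\hat S_{\rm PW}$ in the block diagonal preconditioner for MINRES.

We next use it in an iteration whose iterates satisfy the state equation. For any $p\in\mathbb R^n$, the vector

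$$\xi(p)=B^Tp+G(f-\Sigma p)$$

is feasible. Let $J_k$ be the least cost of $\xi(p)$ as $p$ ranges over the preconditioned Krylov space

$$\operatorname{span}\{Pf,\ (P\Sigma)Pf,\ \dots,\ (P\Sigma)^{k-1}Pf\},\tag{3.8}$$

which is $\{0\}$ when $k=0$.

To compute the minimizer, set $g_0=Gf$, and then $p_j=G^Tg_{j-1}$ and $g_j=G\Sigma p_j$ for $1\le j\le k$. It remains to minimize $\|g_0+\sum_jc_j(B^Tp_j-g_j)\|$ over $k$ coefficients. This takes $k+1$ shifted state solves and $k$ shifted adjoint solves. The products $L^Tp_j$ need no further access to $L^T$, because $(L^T+\omega I)z=r$ gives $L^Tz=r-\omega z$.

From now on we write

$$N=2k+1,\qquad \gamma=\operatorname{arsinh}(1/s).$$

**Theorem 3** *Under (3.1), $J_k\le\coth^2(N\gamma)\,J_*$ for every $k\ge0$.*

**Proof.** Let $p_*=\Sigma^{-1}f$ and $e=p_*-p$. The vector $\xi(p)-\xi_*=G\Sigma e-B^Te$ lies in $\ker B$, so it is orthogonal to $\xi_*$. Since $BG=I$,

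$$\|\xi(p)\|^2-\|\xi_*\|^2=e^T\Sigma(P\Sigma-I)e.$$

For any real polynomial $\phi$ of degree at most $k$ with $\phi(0)=1$, some $p$ in (3.8) gives $e=\phi(P\Sigma)p_*$. The matrix $P\Sigma$ is self-adjoint in the $\Sigma$-inner product, and $\|\xi_*\|^2=p_*^T\Sigma p_*$. Theorem 2 therefore gives

$$J_k\le\Big(1+\max_{0\le x\le s}x^2\phi(1+x^2)^2\Big)J_*.$$

Let $T_N$ be the Chebyshev polynomial of degree $N$, and set

$$\psi(x)=\frac{(-1)^kT_N(x/s)}{\sinh N\gamma}.\tag{3.9}$$

This polynomial is odd. Also $\psi(i)=i$, because $T_N(i\sinh\gamma)=(-1)^ki\sinh N\gamma$. Hence $\psi(x)=x\phi(1+x^2)$ for an admissible $\phi$. On $[0,s]$ we have $|\psi|\le1/\sinh N\gamma$, which proves the bound. $\square$

**Note.** For $\omega=1$, the starting point $Gf$ is the proportional feedback $\mathbf u=\beta^{-1/2}(\hat{\mathbf y}-\mathbf y)$. The factors in Theorem 3 for $k=0,1,2$ are then $2$, $50/49$ and $1682/1681$.

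## 4 Optimality of the Approximation

In this Section we show that Theorems 2 and 3 cannot be improved. Set $t=1/\rho$, and let $\mathcal D$ be the closed disc with centre $t$ and radius

$$\tfrac12(1+t^2)s=(t+\nu)\sin\theta.$$

This disc is inscribed in $\mathcal V$. All our examples have the form

$$L=tI+(1+t^2)\begin{bmatrix}0&0\\C&0\end{bmatrix},\qquad\|C\|\le s.\tag{4.1}$$

For these matrices $W(L)\subset\mathcal D$, since $|z_2^*Cz_1|\le\frac s2(\|z_1\|^2+\|z_2\|^2)$.

### 4.1 Other Schur complement approximations

We first allow any number of shifts, combined in any rational way.

**Proposition 4** *There is a $3\times3$ matrix $L$ with $W(L)\subset\mathcal D$ that has the following property. Let $\phi_1,\dots,\phi_l$ be real rational functions defined at $t$, such that $\tilde P=\sum_j\phi_j(L)^T\phi_j(L)$ is positive definite. Then*

$$\frac{\lambda_{\max}(\tilde P\Sigma)}{\lambda_{\min}(\tilde P\Sigma)}\ge1+s^2.$$

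**Proof.** Take $L=tI+(1+t^2)s\,e_2e_1^T$. Both $e_2$ and $e_3$ are eigenvectors with eigenvalue $t$, so $e_2^T\tilde Pe_2=e_3^T\tilde Pe_3$. Direct inversion gives

$$e_2^T\Sigma^{-1}e_2=\frac1{(1+t^2)(1+s^2)},\qquad e_3^T\Sigma^{-1}e_3=\frac1{1+t^2}.$$

Two values of the Rayleigh quotient $f^T\tilde Pf/f^T\Sigma^{-1}f$ thus differ by the factor $1+s^2$. $\square$

For $\nu=0$ this example occurs in a PDE. Use the same $3\times3$ matrix as the diffusion matrix $\mathsf D$ in the elliptic system $\mathcal L=-\mathsf D\nabla^2$. Its discretization satisfies (3.1). It contains the example as an orthogonal summand whenever $\beta^{-1/2}$ is an eigenvalue of the discrete scalar operator $-\nabla^2$.

### 4.2 Arbitrary black-box algorithms

Now consider an algorithm that knows $\beta,\theta,\nu,M,\hat{\mathbf y}$ and $\mathbf d$, but learns about $L$ only through queries.

- A *forward query* at $x\in\mathbb R^n$ returns the whole sequence $x,Lx,L^2x,\dots$. This determines $(L+\sigma I)^{-1}x$ for every complex $\sigma$ for which the inverse exists.
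- An *adjoint query* does the same with $L^T$.
- An *adjoint round* is a collection of adjoint queries that are all submitted before any of them is answered.

The algorithm returns a state, and the control is then determined by the state equation. Its queries and output may be any measurable functions of the earlier answers and of an independent random seed.

A complex right-hand side counts as two real queries in one round. The iteration of Theorem 3 therefore uses $k$ adjoint rounds and at most $4k+2$ queries in total.

**Theorem 5** *Let $k\ge0$, $1\le Q<m$ and $n=2(k+1)m$. For every algorithm with at most $k$ adjoint rounds and at most $Q$ queries in total, there is a problem of dimension $n$, with $W(L)\subset\mathcal D$ and $J_*>0$, on which the cost $J$ of the output satisfies*

$$\mathbb E\sqrt{J/J_*}\ \ge\ \coth N\gamma-\frac{\sqrt{1+s^2}}{\sinh N\gamma}\sqrt{\frac{2(k+1)Q}{m-Q}}.$$

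The proof hides a chain of $k+1$ directions, of which each adjoint round can uncover only one. This follows the idea of pointer chasing in communication complexity [11]. A single random orthogonal matrix is used against transpose-free algorithms in [5].

**Lemma 6** *Let $O_1,\dots,O_{k+1}$ be independent Haar-distributed orthogonal $m\times m$ matrices. Fix a unit vector $r_0$, and put $r_j=O_j^Tr_{j-1}$. Suppose an algorithm requests, for each $j$, at most $Q$ products with $O_j$ or $O_j^T$, where $1\le Q<m$. Suppose also that all the transposed products are requested in at most $k$ rounds. If $\Pi$ is an orthogonal projection of rank at most $Q$ determined by the answers, then*

$$\mathbb E\|\Pi r_{k+1}\|^2\le\frac{2(k+1)Q}{m-Q}.$$

**Proof.** We may fix the seed, and assume there are exactly $k$ rounds, some possibly empty. At any moment, let $X_j$ be the span of the vectors submitted to $O_j$ and those returned by $O_j^T$. The action of $O_j$ on $X_j$ is known.

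By Gram–Schmidt, we may assume that each new vector submitted to $O_j$ is a unit vector orthogonal to $X_j$. Likewise, each new vector submitted to $O_j^T$ is a unit vector orthogonal to $O_jX_j$. Redundant requests are dropped. Within a round, $O_jX_j$ grows by the submitted vectors themselves, so this orthogonalization uses no answer from that round.

Conditionally on the history, the $O_j$ are independent, and $O_j$ restricted to $X_j^\perp$ is a uniformly distributed isometry onto $(O_jX_j)^\perp$. This follows by induction on the number of requests. Indeed, a uniform isometry maps a given unit vector to a uniform unit vector. Conditionally on that image, it is uniform between the two orthogonal complements. The same holds for its transpose.

Let $\mathcal H_j$ be the history just before round $j$ is answered, and let $\mathcal H_{k+1}$ be the entire history. Put $\delta=Q/(m-Q)$. We prove by induction on $j$ that

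$$\mathbb E\|\Pi r_j\|^2\le2j\delta\tag{4.2}$$

for every orthogonal projection $\Pi$ of rank at most $Q$ determined by $\mathcal H_j$.

At the time of $\mathcal H_j$, the space $O_jX_j$ has an orthonormal basis made of two kinds of vectors.

The first kind are those submitted to $O_j^T$ in rounds $1,\dots,j-1$. There are none if $j=1$, and otherwise they are determined by $\mathcal H_{j-1}$. By induction, the projection of $r_{j-1}$ onto their span has expected squared norm at most $2(j-1)\delta$.

The second kind are the answers returned by $O_j$. Condition on the preceding history and on $O_1,\dots,O_{j-1}$, which fixes $r_{j-1}$. Such an answer is then uniform on the unit sphere of a space of dimension at least $m-Q$. Its expected squared inner product with $r_{j-1}$ is at most $1/(m-Q)$.

Hence the component $r'$ of $r_{j-1}$ in $O_jX_j$ satisfies $\mathbb E\|r'\|^2\le(2j-1)\delta$. Now write

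$$r_j=O_j^Tr'+O_j^T(r_{j-1}-r').$$

Given $\mathcal H_j$ and $O_1,\dots,O_{j-1}$, the first term is fixed. The second is uniform on a centred sphere of radius at most 1 in $X_j^\perp$. The cross term therefore has mean zero, and $\mathbb E\|\Pi r_j\|^2\le\mathbb E\|r'\|^2+\delta$. This proves (4.2). $\square$

**Proof of Theorem 5.** *Step 1: a scalar problem.* Let $\mu$ be the probability measure on the points $s\cos(l\pi/N)$, $0\le l\le N$, with mass $1/(2N)$ at the two endpoints and $1/N$ at the others. The polynomials $T_0(x/s),\dots,T_N(x/s)$ form an orthogonal basis of $L_2(\mu)$. Call their normalizations $\tau_0,\dots,\tau_N$. Then $\tau_0=1$, and $\tau_N=T_N(x/s)$ takes the values $\pm1$ on the support. In $L_2(\mu)$ there is a recurrence

$$x\tau_l=\alpha_l\tau_{l-1}+\alpha_{l+1}\tau_{l+1},\qquad\alpha_0=\alpha_{N+1}=0.$$

Every odd function on the support has the form $g=\sum_{j=1}^{k+1}c_j\tau_{2j-1}$. Define

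$$\Phi_0(c)=\int\big(g^2+(xg-1)^2\big)\,d\mu=\int\frac{1+\big(x-(1+x^2)g\big)^2}{1+x^2}\,d\mu.$$

The minimum is attained at $g=x/(1+x^2)$, and equals

$$\Phi_*=\int\frac{d\mu}{1+x^2}\ge\frac1{1+s^2}.$$

Take $\psi$ from (3.9). Since $\psi(\pm i)=\pm i$, the quotient $\tilde g=(x-\psi)/(1+x^2)$ is a polynomial of degree less than $N$. It is therefore orthogonal to $\psi$. Substituting $x-(1+x^2)g=\psi-(1+x^2)(g-\tilde g)$ and dropping a nonnegative term gives

$$\Phi_0(c)\ge\int\frac{1+\psi^2}{1+x^2}\,d\mu-2\int\psi g\,d\mu\ge\coth^2(N\gamma)\,\Phi_*-\frac{2|c_{k+1}|}{\sinh N\gamma}.\tag{4.3}$$

*Step 2: hiding the scalar problem.* Take $O_j$ and $r_j$ as in Lemma 6. For $v=(v_1,\dots,v_{k+1})$ with $v_j\in\mathbb R^m$, put $v_0=0$ and define

$$(Cv)_j=\alpha_{2j+1}O_{j+1}v_{j+1}+\alpha_{2j}v_j,\qquad0\le j\le k.$$

Multiplying the input and output blocks with index $j$ by $O_1\cdots O_j$ turns $C$ into $m$ copies of multiplication by $x$, acting from odd to even functions. Hence $\|C\|\le s$.

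Let $r=(r_0,0,\dots,0)$ and

$$\Phi(v)=\|v\|^2+\|Cv-r\|^2.$$

Put $c_j=r_j^Tv_j$. Then $r_j^T(Cv)_j=\alpha_{2j+1}c_{j+1}+\alpha_{2j}c_j$, which is the coefficient of $\tau_{2j}$ in $xg$. It follows that $\Phi(v)\ge\Phi_0(c)$, with equality if $v_j=c_jr_j$ for all $j$. In particular, $\min\Phi=\Phi_*$.

*Step 3: the control problem.* Define $L$ by (4.1), and take

$$M=I,\qquad K=\beta^{-1/2}L,\qquad\mathbf d=0,\qquad\hat{\mathbf y}=\big(0,\,-(t+t^{-1})r\big).$$

For $\mathbf y=(v,w)$,

$$2J=(1+t^2)\|v\|^2+\|w+(t+t^{-1})r\|^2+\|(1+t^2)Cv+tw\|^2.$$

The minimum of this expression over $w$ is $(1+t^2)\Phi(v)$. Therefore $J_*>0$ and

$$J/J_*\ge R:=\Phi(v)/\Phi_*.$$

Because $(L-tI)^2=0$, a forward query is answered by one product with each $O_j$. Similarly, an adjoint query is answered by one product with each $O_j^T$. So Lemma 6 applies. Let $\Pi$ project onto the span of the block $v_{k+1}$ of the output, and put $\vartheta=\|\Pi r_{k+1}\|$. Then

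$$\mathbb E\vartheta^2\le\frac{2(k+1)Q}{m-Q},\qquad|c_{k+1}|\le\vartheta\|v\|\le\vartheta\sqrt{\Phi(v)}.$$

Set $b=\vartheta\sqrt{1+s^2}/\sinh N\gamma$. Dividing (4.3) by $\Phi_*$ gives $R+2b\sqrt R\ge\coth^2N\gamma$, and hence $\sqrt R\ge\coth N\gamma-b$. Taking expectations proves the stated inequality on average over the $O_j$. It therefore holds for some fixed choice of them. $\square$

The proof is unchanged if the algorithm returns a control, since the first half of $\mathbf u$ is $t\beta^{-1/2}v$.

For a set $\mathcal W\subset\mathbb C$, consider the worst value of $\mathbb E[J/J_*]$ over problems of all dimensions with $W(L)\subset\mathcal W$ and $J_*>0$. Let $R_k(\mathcal W)$ be the infimum of this quantity over algorithms that use at most $k$ adjoint rounds and $o(n)$ queries.

**Corollary 7** *If $\mathcal D\subset\mathcal W\subset\mathcal V$, then*

$$R_k(\mathcal W)=\coth^2\big((2k+1)\operatorname{arsinh}(1/s)\big),$$

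*and the iteration of Theorem 3 attains this value. In particular, $R_0(\mathcal W)=1+s^2$.*

**Proof.** Theorem 3 gives the upper bound. For the lower bound, let $m\to\infty$ in Theorem 5 and apply Jensen's inequality. $\square$

When $\mathcal W$ is the right half-plane, the optimal iteration is the one built from $\hat S_{\rm PW}$. On that class nothing is gained from complex or adaptively chosen shifts, or from $o(n)$ additional right-hand sides.

## 5 Results for Convection-Diffusion Control

Let $\mathcal Ly=-\epsilon\nabla^2y+\mathbf w\cdot\nabla y$, where $\epsilon>0$ and the wind $\mathbf w\ne0$ is bounded and divergence-free. Consider any conforming Galerkin discretization with Dirichlet conditions. If $z_h$ is the complex finite element function with coefficient vector $z$, then

$$\operatorname{Re}z^*Kz=\epsilon\|\nabla z_h\|_{L_2}^2,\qquad|\operatorname{Im}z^*Kz|\le\|\mathbf w\|_\infty\|\nabla z_h\|_{L_2}\|z_h\|_{L_2}.$$

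Consequently

$$W(L)\subset\mathcal P_\eta:=\{\lambda:(\operatorname{Im}\lambda)^2\le\eta\operatorname{Re}\lambda\},\qquad\eta=\frac{\sqrt\beta\,\|\mathbf w\|_\infty^2}{\epsilon}.\tag{5.1}$$

The inclusion persists if a symmetric positive semidefinite stabilization or reaction term is added to $K$. Choosing the best sector around this parabola gives a sharp threshold.

**Theorem 8** *For $\eta\ge2$, take $\theta=\pi/2$ and $\nu=0$, so that $s=1$. For $0<\eta<2$, take*

$$t=\frac{\eta+\sqrt{\eta^2+12}}6,\qquad\nu=\frac{t^{-1}-t}2,\qquad\sin^2\theta=\frac{\eta}{t+t^{-1}},$$

*so that*

$$s^2=\frac{\eta}{t+t^3}<\min\Big\{1,\ \frac{3\sqrt3}4\eta\Big\}.$$

*In both cases, (5.1) implies $\lambda(\hat S_\omega^{-1}S)\subset[1,1+s^2]$, and $R_k(\mathcal P_\eta)=\coth^2N\gamma$. Thus, given only (5.1), the guarantees obtained from $\hat S_{\rm PW}$ are best possible in the sense of Section 4 if and only if $\eta\ge2$.*

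**Proof.** By Theorem 2 and Corollary 7, it is enough to verify the value of $s$ and the inclusions $\mathcal D\subset\mathcal P_\eta\subset\mathcal V$. Write $\lambda=X+iY$.

If $\eta\ge2$, then $\mathcal V$ is the right half-plane. The disc $\mathcal D$ is given by $Y^2\le2X-X^2$, so it lies in $\mathcal P_\eta$.

If $\eta<2$, then $\eta=3t-t^{-1}$ and $1/\sqrt3<t<1$. We have $\rho=1/t$, which gives the formula for $s^2$. The two bounds on it follow from

$$t+t^3-\eta=\frac{(1-t^2)^2}{t}>0,\qquad t+t^3>\frac4{3\sqrt3}.$$

Next, $\nu>0$ and $\tan^2\theta=\eta/(4\nu)$. Since $4\nu X\le(X+\nu)^2$, we obtain $\mathcal P_\eta\subset\mathcal V$. Finally, the squared radius of $\mathcal D$ is $\eta(t+t^{-1})/4=\eta t-\eta^2/4$. On $\mathcal D$, therefore,

$$Y^2\le\eta t-\frac{\eta^2}4-(X-t)^2=\eta X-\Big(X-t+\frac\eta2\Big)^2\le\eta X.\qquad\square$$

In particular, the condition number is at most

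$$\min\Big\{2,\ 1+\frac{3\sqrt3}{4}\,\frac{\sqrt\beta\,\|\mathbf w\|_\infty^2}{\epsilon}\Big\}$$

on every mesh, and the approximation becomes exact as $\beta\to0$.

Table 1 shows the size of the effect. Its entries are rounded evaluations of the formulas above, not the results of experiments. The first row gives the guarantees obtained from $\hat S_{\rm PW}$, which are the same for every β.

| β | η | ω | Condition number bound | Bound on $J_1/J_*-1$ | Bound on $J_2/J_*-1$ |
|---|---|---|---|---|---|
| $10^{-2}$ | 10 | 1 | 2 | $2.0\times10^{-2}$ | $5.9\times10^{-4}$ |
| $10^{-4}$ | 1 | $0.629+0.970i$ | 1.820 | $1.3\times10^{-2}$ | $2.9\times10^{-4}$ |
| $10^{-6}$ | 0.1 | $0.074+1.037i$ | 1.124 | $1.0\times10^{-4}$ | $8.6\times10^{-8}$ |
| $10^{-8}$ | 0.01 | $0.007+1.004i$ | 1.013 | $1.3\times10^{-7}$ | $1.4\times10^{-12}$ |

Table 1: Shifts and mesh-independent bounds for convection-diffusion control with $\epsilon=10^{-2}$ and $\|\mathbf w\|_\infty=1$.

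## 6 Conclusions

For distributed control with a sectorial state operator, one explicit complex shift gives a Schur complement approximation with condition number at most $1+s^2$. The same number is the best worst-case cost ratio available to a black-box algorithm with $o(n)$ queries and no access to the adjoint. The associated iteration is optimal, in the same sense, for every number of adjoint solves. The approximation of [12] is the half-plane case of this construction, and its constant 2 cannot be improved there.

These results count exact solves. A complex solve costs more than a real one, so fewer solves need not mean less computing time when $s$ is close to 1. We have not analysed inexact inner solves. The lower bounds concern all matrices with a given field of values inclusion, and do not exclude better methods that use the entries of $K$ or the structure of a particular scalar PDE.
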